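\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{ER}_{\mathrm{OPT}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\G}{\mathcal{G}}

\title{Fourth-Root Regret Bounds for Bidding with a Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A good bandit algorithm is expected to combine a distribution-free regret bound of order about $\sqrt T$ with a distribution-dependent bound of order $\ln T$. We show that this is impossible in a leading application of Bandits with Knapsacks, bidding with a budget in repeated second-price auctions, once bids are not confined to a grid. We also determine what is possible instead. Values may be correlated with prices, both are observed only on winning, and regret is measured against the optimal dynamic policy. The minimax regret is $\Theta(\sqrt T)$. For $\sqrt T\ln T\le W\le T/\ln^4T$, any algorithm with distribution-free regret $W$ has regret $\Omega(\sqrt{T/W})$ on \emph{every} regular distribution with noisy values. One algorithm matches this bound up to constant factors when a single bid is optimal. When two bids must be mixed, it pays an additional term $T^{1/(2\beta+1)}$ at smoothness $\beta$, which is also unavoidable. For algorithms that are nearly minimax optimal, $T^{1/4}$ thus takes the place of $\ln T$. The logarithm returns for single-bid distributions if the bidder is given a smoothness bound of any order above Lipschitz, and a Lipschitz bound does not suffice.
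\end{abstract}

\section{Introduction.}

\subsection{Motivation.}
Algorithms for stochastic bandits are judged by two guarantees. The distribution-free one protects against the worst environment. The distribution-dependent one describes what happens in a fixed environment as the horizon $T$ grows. With finitely many arms there is no need to choose, since UCB1 achieves $O(\sqrt{T\ln T})$ and $O(\ln T)$ together \cite{ACF}. Flajolet and Jaillet \cite{FJ} set out to build the same theory for Bandits with Knapsacks (BwK) \cite{BKS}, and proved bounds of both kinds for finitely many arms under nondegeneracy conditions.

Their first application is an advertiser who spends a budget over a sequence of second-price auctions and learns the price and value of an item only by winning it. To obtain finitely many arms, they restrict both the bidder and the oracle to a grid of bids. The grid is not part of the auction, and it cannot be removed by taking a limit. Their logarithmic bound scales with $\epsilon^{-3}$, where $\epsilon$ is the distance from the budget per round to the nearest expected spend of a grid point. When prices have a density and the budget binds, $\epsilon$ vanishes with the mesh.

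We study the problem with real-valued bids, in four cases:
\begin{itemize}
\item Case 1, where the joint distribution of values and prices is arbitrary;
\item Case 2, where the distribution is regular and a single bid is optimal, as happens when values are independent of prices;
\item Case 3, where the distribution is regular and two bids must be mixed, as happens when cheap items are of poor quality;
\item Case 4, where the bidder is given a bound on the smoothness of the distribution.
\end{itemize}
The main question is how well one can do in Cases 2 and 3 while keeping a guarantee for Case 1.

\subsection{Problem statement and contributions.}
The pairs $(v_t,m_t)\in[0,1]^2$, $t=1,\dots,T$, are drawn independently from an unknown distribution $\nu$. Here $v_t$ is the value of item $t$ and $m_t$ is the highest competing bid, which we call the price. In round $t$ the bidder submits $a_t\in[0,1]$. If $m_t\le a_t$, the bidder wins and observes $(v_t,m_t)$. Otherwise only the loss is observed. The reward is $r_t=v_t\one_{m_t\le a_t}$ and the payment is $c_t=m_t\one_{m_t\le a_t}$.

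The budget is $B=bT$ for a fixed $b\in(0,1)$. Let $S_t=c_1+\dots+c_t$, and let $\tau^*$ be the first round with $S_t>B$, or $T+1$ if there is none. The payoff is $\sum_{t<\tau^*}r_t$. The regret and the distribution-free regret of an algorithm are
\[
R_T(\nu)=\OPT(\nu)-\E\Big[\sum_{t<\tau^*}r_t\Big],\qquad \bar R_T=\sup_\nu R_T(\nu),
\]
where $\OPT(\nu)$ is the supremum of the expected payoff over non-anticipating algorithms that know $\nu$. This is the model of \cite[Section 2.1]{FJ} without the grid. We write
\[
r(x)=\E[v\one_{m\le x}],\qquad c(x)=\E[m\one_{m\le x}],\qquad \ell_\lambda(x)=r(x)-\lambda c(x).
\]
Distribution-dependent bounds are stated for the following distributions, with $\beta>1$ and $L\ge2$.

\begin{assumption}[$(\beta,L)$-regularity]\label{as:reg}
There are $\lambda^*\ge1/L$ and bids $x_1\le x_2$ that maximize $\ell=\ell_{\lambda^*}$ such that, with $\Delta=\max\ell-\ell$:
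\begin{enumerate}
\item[(i)] either $x_1=x_2$ and $c(x_2)=b$ (a \emph{single-bid} distribution), or $c(x_1)+1/L\le b\le c(x_2)-1/L$ (a \emph{two-bid} distribution);
\item[(ii)] $\Delta(x)\ge\min_{i=1,2}(c(x)-c(x_i))^2/L$ for all $x\in[0,1]$;
\item[(iii)] each nonzero $x_i$ lies in $[2/L,1-1/L]$, and within distance $1/L$ of it the price has a density $f$ with values in $[1/L,L]$, while $r'$ and $c'$ have $\beta$-H\"older norm at most $L$.
\end{enumerate}
\end{assumption}

No smoothness is required away from the optimal bids. The lower bounds also use the fact that the price does not determine the value.

\begin{assumption}\label{as:noise}
$\mathrm{Var}(v\mid m=x)\ge1/L$ for almost every $x$ within distance $1/L$ of $x_2$.
\end{assumption}

\paragraph{Contributions.}
The minimax regret is $\Theta(\sqrt T)$ (Theorem \ref{th:free}). Our central result is a trade-off. For every algorithm, and for every single $\nu$ that satisfies Assumptions \ref{as:reg} and \ref{as:noise},
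\[
(R_T(\nu)+\ln T)^2\cdot\bar R_T=\Omega(T)
\]
(Theorem \ref{th:trade}). A minimax optimal algorithm therefore has regret $\Omega(T^{1/4})$ on each such distribution. Logarithmic regret on even one of them forces $\bar R_T=\Omega(T/\ln^2T)$.

The trade-off is tight. For $\sqrt T\ln T\le W\le T/\ln^4T$, the best regret compatible with $\bar R_T=O(W)$ has the following order, with no logarithmic gap (Theorems \ref{th:trade}, \ref{th:est} and \ref{th:main}):
\[
\sqrt{T/W}\quad\text{in Case 2},\qquad\qquad \sqrt{T/W}+T^{1/(2\beta+1)}\quad\text{in Case 3}.
\]
The first term is necessary on each distribution, and the second in the local minimax sense. One algorithm attains both rates without knowing $L$ or which case holds. In particular, for $\beta\ge3/2$, it combines $\bar R_T=O(\sqrt T\ln T)$ with regret $O(T^{1/4})$ on every regular distribution.

In Case 4, the guarantee $O(\sqrt T)$ is required only over a known H\"older ball. It is then compatible with regret $O(\ln T)$ on single-bid distributions when $\beta>1$, and not when $\beta=1$ (Theorem \ref{th:known}).

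\subsection{Literature review.}
Budgeted bidding with censored prices was studied by Amin et al.\ \cite{AKKS} and Tran-Thanh et al.\ \cite{TT}, and was cast as a BwK problem in \cite{FJ}. Later logarithmic bounds for BwK \cite{SS,LSY,KK} also concern finitely many arms. Bounds of order $\sqrt T$, up to logarithms, are known for budgeted bidding when values are seen before bidding \cite{BG}, when they are conditionally independent of prices \cite{FJ2}, and for models of first-price auctions with unknown values \cite{HWYZZ}.

Without a budget, Weed et al.\ \cite{WPR} obtain polylogarithmic regret for independent values under a margin condition. With a different algorithm they obtain regret of order about $\sqrt T$ for arbitrary values. See also \cite{FPS}, and \cite{WHHYZ,HS} for marginal and dynamic values. We are not aware of earlier bounds below $\sqrt T$ for real-valued bids with a budget and correlated values, or of a conflict between the two kinds of guarantee in this problem.

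Such conflicts are known elsewhere. They arise when one arm is favored \cite{Lat}, when smoothness is unknown \cite{LC,Had}, and when the range or the moments of the rewards are unknown \cite{HSt,GM}. Our lower bound uses a change of measure in the tradition of these papers and of Lai and Robbins \cite{LR}.

Several ingredients of the algorithms are borrowed. The rule that balances two bids is that of \cite{FJ}, and the rule that adjusts one bid is the linear rate control of Jasin \cite{Jas}. Elimination under one-sided feedback goes back at least to Cesa-Bianchi et al.\ \cite{CGM}. Switching to a safe algorithm when a test fails is the scheme of Bubeck and Slivkins \cite{BS}. The kernel estimates and two-point bounds are standard \cite{Tsy}. The new ingredient is a multiscale audit of the bids above the current one. It is valid for every distribution, and on a regular one it certifies $\eta$-optimality at cost $O(\eta^{-1/2})$.

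\paragraph{Organization.}
Section \ref{sec:app} gives examples and Section \ref{sec:ideas} collects the tools. Section \ref{sec:free} treats Case 1, Sections \ref{sec:lower} and \ref{sec:upper} treat Cases 2 and 3, and Section \ref{sec:known} treats Case 4. The longer proofs are in the Appendix.

\paragraph{Notations.}
The letters $C$ and $\kappa$ denote large and small positive constants that may change from line to line. They depend only on $(b,\beta,L)$, and only on $b$ in distribution-free statements. Unless stated otherwise, asymptotic notations are uniform in all other quantities. We may assume that $T$ exceeds a constant. With $k=\lceil\beta\rceil-1$, the $\beta$-H\"older norm is the maximum of the sup norms of the derivatives of order $0,\dots,k$ and of the $(\beta-k)$-H\"older constant of the $k$th derivative. The surplus after round $t$ is $Y_t=bt-S_t$.

\section{Applications.}\label{sec:app}
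Write $g(x)=\E[v\mid m=x]$, so that $\ell_\lambda'(x)=(g(x)-\lambda x)f(x)$ when the price has a continuous density $f$ and $g$ is continuous.

\subsection{Pacing.}
Suppose that $f$ and $g$ are smooth and positive on $[0,1]$, that the return on spend $g(x)/x$ has a negative derivative, and that $b<\E[m]$. Let $c(x_2)=b$ and $\lambda^*=g(x_2)/x_2$. Then $\ell$ has a unique and nondegenerate maximum at $x_2$, so $\nu$ is a regular single-bid distribution. This covers clicks that are independent of prices. By Theorem \ref{th:trade}, a bidder who wants minimax protection against correlation pays $\Omega(T^{1/4})$ even when there is no correlation.

\subsection{Throttling.}
If competitors are well informed, the cheapest items may be the worst bargains. Let $m$ be uniform on $[0,1]$ and let $v$ be a click with probability $g(m)=4m^2(1-m)$. For $\lambda^*=8/9$ we get $\Delta(x)=x^2(x-2/3)^2$. For any $b<2/9$, this is a regular two-bid distribution with $x_1=0$ and $x_2=2/3$. The bidder should sit out some auctions and bid $2/3$ in the others.

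\section{Algorithmic ideas.}\label{sec:ideas}

\subsection{Preliminaries.}
A bid reveals the outcome of every lower bid. Consider $n$ independent draws $(v_i,m_i)$ and an interval $I$. Let $\err$ be the supremum, over $x$ and over the three choices $Z\in\{v,m,1\}$, of
\[
\Big|\frac1n\sum_{i=1}^nZ_i\one_{m_i\in I,\,m_i\le x}-\E[Z\one_{m\in I,\,m\le x}]\Big|.
\]

\begin{lemma}\label{le:conc}
If $\P[m\in I]=p$, then $\P[\err\ge s]\le12\exp\big(-\frac{ns^2}{16(p+s)}\big)$ for all $s>0$. In particular, $\P[\err\ge s]\le12e^{-ns^2/32}$.
\end{lemma}

Let $\G$ be the event that, over every stretch of $n$ consecutive rounds and for every $n$, the sums of $r_t-r(a_t)$ and of $c_t-c(a_t)$ are at most $2\sqrt{n\ln T}$ in absolute value. The Azuma--Hoeffding inequality gives $\P[\G]\ge1-4T^{-6}$ for any algorithm.

A \emph{plan} is a distribution $q$ on bids, with mean reward $r(q)$ and mean spend $c(q)$. The linear relaxation of \cite{BKS} has value
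\[
\varphi=\sup\{r(q):c(q)\le b\}\in[0,1].
\]
Plans with at most two bids suffice, by Carath\'eodory's theorem and the existence of basic optimal solutions. Weak duality, and mixing a plan with the free bid $0$, give
\begin{equation}\label{eq:dual}
\varphi\le\lambda b+\sup_x\ell_\lambda(x)\quad(\lambda\ge0),\qquad\qquad r(q)\le\varphi+(c(q)-b)_+/b.
\end{equation}
Suppose that a plan supported on the maximizers of $\ell_{\lambda^*}$ spends exactly $b$, as it does under Assumption \ref{as:reg}. We then call $\lambda^*\ge0$ an \emph{optimal multiplier}. In this case $\varphi=\lambda^*b+\max\ell$. Hence $\lambda^*\le1/b$, and
\begin{equation}\label{eq:id}
\varphi-r(x)=\Delta(x)+\lambda^*(b-c(x)).
\end{equation}
Under Assumption \ref{as:reg}, near each nonzero $x_i$ we have $c'\ge\kappa$ and $\ell''\le-\kappa$, and both functions have a fixed modulus of continuity. Since $\Delta$ is bounded and $c$ is nondecreasing, for all $x\in[0,1]$,
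\begin{equation}\label{eq:quad}
\Delta(x)\le C(x-x_i)^2\quad\text{if }x_i\ne0,\qquad\qquad (x-x_2)_+^2\le C\Delta(x).
\end{equation}

Let $\Gamma_T$ be $T\varphi$ minus the expected payoff. In upper bounds, we let the algorithm keep running after $\tau^*$, without credit. In lower bounds, we make it bid $0$ after $\tau^*$, so that $Y_T\ge-1$. Define
\[
D=\max_{0\le t\le T}\sum_{s\le t}(\varphi-r_s)+\frac1b\max_{0\le t\le T}(S_t-bt).
\]

\begin{lemma}\label{le:basic}
\begin{enumerate}
\item[(a)] $R_T(\nu)\le\Gamma_T+1/b$ and $\Gamma_T\le\E[D]+1$.
\item[(b)] Let $\lambda^*$ be an optimal multiplier, and let $\theta\le T$ be a stopping time with $\P[S_\theta>B]=O(1/T)$. Then
$\Gamma_T\le\E\big[\sum_{t\le\theta}\Delta(a_t)+T-\theta+\lambda^*|Y_\theta|\big]+O(1)$.
\item[(c)] Let $\lambda^*$ be an optimal multiplier, and let the bids after $\tau^*$ be $0$. Then $X=\sum_{t\le T}\Delta(a_t)+\lambda^*(Y_T+1)$ is nonnegative and $\E[X]\le\Gamma_T+\lambda^*$.
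\end{enumerate}
\end{lemma}
\begin{proof}
If an algorithm bids $0$ after $\tau^*$, the average law $q$ of its bids has $c(q)\le b+1/T$. By \eqref{eq:dual}, $\OPT\le T\varphi+1/b$. If $\tau^*\le T$, then $b(T-\tau^*)\le S_{\tau^*}-b\tau^*$, which gives the second part of (a). By \eqref{eq:id} and optional stopping,
\[
\E\sum_{t\le\theta}r_t=\E\Big[\varphi\theta-\sum_{t\le\theta}\Delta(a_t)-\lambda^*Y_\theta\Big].
\]
This gives (b), and taking $\theta=T$ gives (c).
\end{proof}

We next record two load balancing rules.

\begin{lemma}[Two bids]\label{le:two}
Fix $t_0$, suppose that $b'=(B-S_{t_0})/(T-t_0)$ lies in $[0,1]$, and let $Q_t=S_t-S_{t_0}-b'(t-t_0)$. Call round $t+1$ \emph{high} if $Q_t\le0$ and \emph{low} otherwise. Suppose that, in rounds $t_0+1,\dots,t$, high rounds have $c(a_s)\ge b'+\mu$ and low rounds have $c(a_s)\le b'-\mu$, where $\mu>0$. Then $|Q_t|\le1+\ln T/\mu$ on $\G$.
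\end{lemma}
\begin{proof}
At time $t_0$, and just after each crossing of zero, $|Q|\le1$. After $n$ further rounds without a crossing, $|Q|\le1-\mu n+2\sqrt{n\ln T}\le1+\ln T/\mu$.
\end{proof}

\begin{lemma}[One bid]\label{le:one}
Suppose that $x_2$ maximizes $\ell_{\lambda^*}$ for some $\lambda^*\ge0$, that $c(x_2)=b$, and that Assumption \ref{as:reg}(iii) holds at $x_2$. There is a constant $\rho>0$ with the following property. Let $t_0\le T/2$, $S_{t_0}\le B$, $|y-x_2|\le\rho$ and $|\gamma c'(x_2)-1|\le1/8$. For $t\ge t_0$, bid
\[
a_{t+1}=y+\gamma\,Y_t/(T-t),\quad\text{clipped to }[0,1].
\]
Let $\theta$ be the first $t\ge t_0$ with $|Y_t|>\rho(T-t)$ or $T-t<2/b$. Then $S_\theta\le B$ and, given the history up to $t_0$,
\[
\E\Big[\sum_{t_0<t\le\theta}\Delta(a_t)+T-\theta+|Y_\theta|\Big]\le C\big(\ln T+T(y-x_2)^2+Y_{t_0}^2/T\big).
\]
On $\G$, both $\max_{t_0\le t\le\theta}|Y_t|$ and $\sum_{t_0<t\le\theta}\Delta(a_t)$ are at most $C(|Y_{t_0}|+T|y-x_2|+\sqrt{T\ln T})$.
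\end{lemma}
\begin{proof}[Sketch of proof]
The potential $Y_t^2/(T-t)$ has a negative drift that pays for the squared correction to the bid. See Appendix \ref{ap:ideas}.
\end{proof}

These rules show that the relaxation is nearly tight. Lower bounds against it are therefore lower bounds on regret.

\begin{lemma}\label{le:oracle}
$\OPT\ge T\varphi-C\ln T$ for every regular distribution. The same holds whenever some $\ell_{\lambda^*}$ with $\lambda^*\ge0$ has maximizers $x_1,x_2$ with $c(x_1)+1/L\le b\le c(x_2)-1/L$.
\end{lemma}
\begin{proof}
Take $t_0=0$. With a single bid, use Lemma \ref{le:one} with $y=x_2$ and $\gamma=1/c'(x_2)$. With two bids, use Lemma \ref{le:two} and $\theta=T-\lceil C\ln T\rceil$. Conclude with Lemma \ref{le:basic}(b).
\end{proof}

\begin{lemma}\label{le:lecam}
Let $\nu$ and $\tilde\nu$ satisfy the hypotheses of Lemma \ref{le:oracle}, with $\KL(\nu\|\tilde\nu)\le1/(2T)$. Let $X$ and $\tilde X$ be the corresponding functions of the history in Lemma \ref{le:basic}(c). If $X+\tilde X\ge u$ on the event $\G$ of $\nu$, then $\max(R_T(\nu),R_T(\tilde\nu))\ge u/10-C\ln T$.
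\end{lemma}
\begin{proof}
By Pinsker's inequality, the two laws of the history are within $1/2$ in total variation. So $\P[X\ge u/2]+\tilde\P[\tilde X\ge u/2]\ge\P[\G]-1/2\ge2/5$. Apply Lemmas \ref{le:basic}(c) and \ref{le:oracle}.
\end{proof}

\subsection{Solution methodology.}
Bidding $x_2$ teaches the bidder about all lower prices for free, and nothing about higher ones. To learn whether the items priced about $u$ above $x_2$ are worth buying, the bidder has to overbid by $u$. This costs $u^2$ per round and reveals such an item with probability about $u$. The quantity to be tested has size $u^2$, so the test takes $u/u^4=u^{-3}$ rounds and costs $1/u$. Skipping the test risks a regret of $Tu^2$. A distribution-free guarantee $W$ thus requires testing down to $u=\sqrt{W/T}$, at a cost of $\sqrt{T/W}$.

To attain this cost, the bids cannot be taken from the test itself. Bids that are only accurate to within $u$ cost $Tu^2$, and $1/u+Tu^2$ is at least of order $T^{1/3}$. We therefore separate the two tasks. Bids are computed as if the distribution were regular. An audit, which assumes nothing about the distribution, checks that the reward being collected is close to $\varphi$. If the check fails, the bidder switches to a distribution-free algorithm, which we describe first.

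\section{Arbitrary distributions.}\label{sec:free}

\paragraph{Specification of the algorithm.}
The algorithm Eliminate first bids $1$ for $\lceil\sqrt T\rceil$ rounds. The initial active plans are those supported on at most two points among $0$ and the observed prices, with weights that are multiples of $1/T$. Define
\[
F(q)=r(q)-\tfrac2b(c(q)-b)_+,\qquad z_j=8\sqrt{1+\ln(T/2^j)},\qquad\delta_j=4(1+\tfrac2b)z_j2^{-j/2}.
\]
A plan is played by alternating its bids so that each count stays within one of its target. Phase $j=1,\dots,\lfloor\log_2T\rfloor$ has three steps.
\begin{enumerate}
\item For each integer $0\le k\le j/2$, let $U_k$ be the highest bid that has weight at least $2^{-k}$ in some active plan, if there is one. Play that plan until $U_k$ has been submitted $\lceil2^{j-3k/2}\rceil$ times. These rounds form sample $k$.
\item For a bid $x$ of weight $w$ in an active plan, let $k$ be the least integer with $w\ge2^{-k}$. If $k\le j/2$, estimate $r(x)$ and $c(x)$ from sample $k$, which is possible because $x\le U_k$. Otherwise estimate them by $0$. This defines an estimate $\hat F$.
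\item Discard the active plans with $\hat F<\max\hat F-2\delta_j$.
\end{enumerate}
Any rounds that remain are spent on an active plan.

\paragraph{Regret analysis.}
\begin{theorem}\label{th:free}
For every $\nu$, Eliminate satisfies $\E[D]\le C\sqrt T$, and hence $\bar R_T\le C\sqrt T$. For large $T$, every algorithm has $\bar R_T\ge\kappa\sqrt T$.
\end{theorem}
\begin{proof}[Sketch of proof]
A bid of small weight needs only a rough estimate, so phase $j$ estimates all active plans to within $\delta_j$ in $O(2^j)$ rounds. The active sets are nested, so late phases can tolerate a constant failure probability. The lower bound uses two prices whose returns on spend differ by order $T^{-1/2}$. See Appendix \ref{ap:free}.
\end{proof}

\section{Regular distributions: lower bounds.}\label{sec:lower}
In this section $\nu$ satisfies Assumptions \ref{as:reg} and \ref{as:noise}. We perturb the values and leave the prices alone, so the bounds hold even if the price distribution is known.

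\begin{lemma}\label{le:tilt}
Let $d$ be smooth, with $d(0)=0$, with $d'$ supported within $1/L$ of $x_2$, and with $|d'|\le1/(2L^2)$. There is a distribution $\tilde\nu$ with the same price distribution as $\nu$ such that $\tilde r=r+d$ and $\KL(\nu\|\tilde\nu)\le L^2\int(d')^2$.
\end{lemma}
\begin{proof}
Give $\tilde\nu$ the density $1+Z$ with respect to $\nu$, where
\[
Z=\frac{d'(m)\,(v-g(m))}{f(m)\,\mathrm{Var}(v\mid m)}
\]
on the support of $d'$ and $Z=0$ elsewhere. Then $|Z|\le1/2$, $\E[Z\mid m]=0$ and $\E[vZ\mid m]=d'(m)/f(m)$. Finally, $\E[-\ln(1+Z)]\le\E[Z^2]\le L^2\int(d')^2$.
\end{proof}

\begin{theorem}\label{th:trade}
Every algorithm satisfies
\[
(R_T(\nu)+\ln T)^2\,(\bar R_T+\sqrt T)\ge\kappa T.
\]
This remains true if $\bar R_T$ is the supremum over only those $\tilde\nu$ that have the price distribution of $\nu$ and for which $(\tilde r-r)'$ is smooth with Lipschitz norm at most a constant $C$.
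\end{theorem}
\begin{proof}
Let $W=\bar R_T+\sqrt T$ and $\delta=\sqrt{C_1W/T}$, where $C_1\ge1$ is chosen below. We may assume that $\delta$ is smaller than any fixed constant, because otherwise $W\ge\kappa T$. Fix a smooth $\omega\ge0$ supported in $[1,2]$ with $\int\omega=1$. Apply Lemma \ref{le:tilt} with
\[
d'(x)=\Lambda\delta\,\omega((x-x_2)/\delta),
\]
where $\Lambda$ is a constant. Then $0\le d\le\Lambda\delta^2$, with $d=0$ up to $x_2+\delta$ and $d=\Lambda\delta^2$ from $x_2+2\delta$ on.

Mix the bid $x_2+2\delta$ with $x_2-2\delta$ in the single-bid case, or with $x_1$ in the two-bid case, so as to spend $b$. The higher bid gets weight at least $\kappa$. By \eqref{eq:id} and \eqref{eq:quad}, this plan earns at least $\varphi-C\delta^2+\kappa\Lambda\delta^2$ under $\tilde\nu$. Fix $\Lambda$ so that this is at least $\varphi+2\delta^2$. Theorem \ref{th:free} and Lemma \ref{le:basic}(a) give $\OPT(\tilde\nu)\ge T(\varphi+2\delta^2)-C\sqrt T$. So the expected payoff of the algorithm under $\tilde\nu$ is at least $T\varphi+2T\delta^2-CW$.

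Let $N$ be the number of bids above $x_2+\delta$. By \eqref{eq:id} and $Y_T\ge-1$, the same expected payoff is at most $T\varphi+\lambda^*+\Lambda\delta^2\tilde\E[N]$. For $C_1$ large enough, we obtain $\tilde\E[N]\ge T/\Lambda$.

We claim that $\E[N]\ge\kappa\delta^{-3}$. This is clear if $\E[N]\ge T/(2\Lambda)$, because $\delta\ge T^{-1/4}$. Otherwise, since $0\le N\le T$, the two laws of the history are at least $1/(2\Lambda)$ apart in total variation. Bids up to $x_2+\delta$ produce the same feedback distribution under $\nu$ and $\tilde\nu$. By the chain rule, the divergence between the two laws is at most $\E[N]\KL(\nu\|\tilde\nu)\le C\delta^3\E[N]$. Pinsker's inequality proves the claim.

By \eqref{eq:quad}, each of these $N$ bids has $\Delta\ge\kappa\delta^2$. Lemmas \ref{le:basic}(c) and \ref{le:oracle} now give $R_T(\nu)+C\ln T\ge\kappa/\delta$.
\end{proof}

By Theorem \ref{th:free}, the term $\sqrt T$ can be dropped when $\bar R_T$ is taken over all distributions.

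The proof also applies to the model of \cite{WPR}, which has no budget and reward $(v_t-m_t)\one_{m_t\le a_t}$. There the regret is $\E\sum_t\Delta(a_t)$ with $\lambda^*=1$. Suppose that $\Delta(x)\ge\kappa(x-x_2)^2$ and that Assumptions \ref{as:reg}(iii) and \ref{as:noise} hold at the maximizer $x_2$. Using the bid $x_2+2\delta$ in place of the mixture gives the same inequality. So polylogarithmic regret for independent values and $\sqrt T$ regret for correlated values cannot be combined in that model either.

In the single-bid case, the equation $c(x_2)=b$ identifies the optimal bid. In the two-bid case the budget only determines the weights, and the bid must be located by estimating a derivative. This has a cost of its own.

\begin{theorem}\label{th:est}
Let $\nu$ be a two-bid distribution. There is a constant $L'$ such that, for each large $T$, some $(\beta,L')$-regular two-bid distribution $\tilde\nu$ with $\KL(\nu\|\tilde\nu)\le1/(2T)$ satisfies, for every algorithm,
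\[
\max(R_T(\nu),R_T(\tilde\nu))\ge\kappa T^{1/(2\beta+1)}.
\]
\end{theorem}
\begin{proof}[Sketch of proof]
A perturbation of $r'$ of height $h^\beta$ and width $h=T^{-1/(2\beta+1)}$ cannot be detected reliably, yet it moves $x_2$ by order $h^\beta$. Spending the budget well requires $\Omega(T)$ bids near $x_2$. See Appendix \ref{ap:lower}.
\end{proof}

\section{Regular distributions: a matching algorithm.}\label{sec:upper}
Fix $\beta>1$ and $\sqrt T\ln T\le W\le T/\ln^4T$. Define
\[
n_0=\lceil\sqrt{T/W}\rceil,\qquad n_j=2^jn_0,\qquad \eta_j=\frac WT\Big(\frac T{n_j}\Big)^{3/4},\qquad\zeta=n_0^{-1/40},
\]
and let $J$ be the largest $j$ with $n_j\le T/8$. Then $\ln^2T\le n_0\le T^{1/4}$, and
\begin{equation}\label{eq:par}
\eta_j\ge\ln T\cdot\max\Big(\frac1{\sqrt{n_j}},\frac{n_0}{n_j}\Big)\ \ (j\le J+1),\qquad\sum_{j\le J+1}n_j\eta_j\le CW,\qquad\sum_{j\le J}\eta_j^{-1/2}\le C\sqrt{\frac TW}.
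\end{equation}
Fix a bounded kernel $\psi$ supported in $[0,1]$, with $\int\psi=1$ and $\int z^k\psi(z)\,dz=0$ for all integers $1\le k<\beta$.

\paragraph{Specification of the algorithm.}
The algorithm Bid-and-Audit has an initialization, $J$ phases, and a final stage. An alarm may interrupt it.

\medskip\noindent\textbf{Initialization.}
Bid $1$ for $n_0$ rounds, and let $\hat r,\hat c$ be the empirical versions of $r,c$. Let $\hat\lambda$ minimize $\lambda b+\max(\hat r-\lambda\hat c)$ over $[0,1/b]$, and set $\hat\ell=\hat r-\hat\lambda\hat c$. Let $y_1$ and $y_2$ be the infimum and supremum of $\{x:\hat\ell(x)\ge\max\hat\ell-\zeta^4\}$.
\begin{itemize}
\item If $y_2-y_1\le\zeta$, enter \emph{single-bid mode}. Set $\alpha=1$ and $\gamma=2\zeta/(\hat c(y_2+\zeta)-\hat c(y_2-\zeta))$. All later rounds are high, and $y_1$ is not used.
\item Otherwise enter \emph{two-bid mode}. Set $\alpha=(b-\hat c(y_1))/2$ and, for each nonzero $y_i$, set
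\[
\gamma_i=\zeta^2/\big(2\hat\ell(y_i)-\hat\ell(y_i+\zeta)-\hat\ell(y_i-\zeta)\big).
\]
All later rounds are high or low according to Lemma \ref{le:two} with $t_0=n_0$. In low rounds the bid is $y_1$.
\end{itemize}
Phase $j=1,\dots,J$ consists of the next three steps.

\medskip\noindent\textbf{Step-Play.}
Play $n_j$ rounds, bidding $y_2$ in high rounds. Let $V_j$ be the average reward of these $n_j$ rounds. The \emph{base sample} consists of the first $M_j=\lceil\alpha n_j\rceil$ high rounds.

\medskip\noindent\textbf{Step-Audit.}
If $\eta_j\ge1$, the audit passes at once. Otherwise let $K$ be the least integer with $4^{-K}\le\eta_j$, let $u_k=2^{-k}$, and define
\[
I_k=(y_2+u_{k+1},\,y_2+u_k]\quad(0\le k<K),\qquad I_K=(y_2,\,y_2+u_K].
\]
Make attempts $A=1,2,4,\dots$ until one passes. In attempt $A$, for each $k=0,\dots,K$, submit the \emph{probe} $\min(1,y_2+u_k)$ in
\[
N_{A,k}=96A^3(K-k+1)u_k^{-3}
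\]
new high rounds. Estimate the contribution of prices in $I_k$ to $r(x)$ and $c(x)$ from these rounds, and the contribution of prices in $[0,y_2]$ from the base sample. Add up the estimates to get $\bar r(x)$ and $\bar c(x)$. Let $s(x)=6(\eta_j+(x-y_2)_+^2)$. The attempt passes if
\begin{enumerate}
\item[(a)] for each $k$, the empirical frequency of $I_k$ in its $N_{A,k}$ rounds is at most $Au_k$; and
\item[(b)] for some $\lambda\in[0,1/b]$ and all $x\in[0,1]$,
\[
\lambda b+\bar r(x)-\lambda\bar c(x)+(1+1/b)\,s(x)/A\le V_j+\eta_j.
\]
\end{enumerate}

\noindent\textbf{Step-Update.}
Let $\hat r,\hat c$ now be computed on $[0,y_2]$ from the base sample. In single-bid mode, add $\gamma(b-\hat c(y_2))$ to $y_2$. In two-bid mode, let $h_j=n_j^{-1/(2\beta+1)}$ and $\hat\lambda_j=(\hat r(y_2)-\hat r(y_1))/(\hat c(y_2)-\hat c(y_1))$. To each $y_i$ that was initially nonzero, add
\[
\frac{\gamma_i}{M_jh_j}\sum_{t\in\text{base sample}}(v_t-\hat\lambda_jm_t)\,\psi\Big(\frac{y_i-m_t}{h_j}\Big).
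\]
Only auctions that were won contribute to this sum.

\medskip\noindent\textbf{Final stage.}
In single-bid mode, use the rule of Lemma \ref{le:one} with $y=y_2$. In two-bid mode, continue with the bids $y_1$ and $y_2$.

\medskip\noindent\textbf{Alarm.}
Let $\bar V_t$ be the value $V_j$ of the last phase completed before round $t$, or $0$ if there is none. Switch for good to a fresh copy of Eliminate as soon as one of the following happens:
\begin{enumerate}
\item[(i)] $\sum_{s\le t}(\bar V_s-r_s)>W$ or $S_t-bt>W$;
\item[(ii)] $M_j<\eta_j^{-2}$, or Step-Play has fewer than $M_j$ high rounds, or the audit has not passed after $n_j$ rounds;
\item[(iii)] the initialization or an update is undefined, produces a bid outside $[0,1]$, or produces $y_1>y_2$ in two-bid mode.
\end{enumerate}
Phase $j$ lasts at most $2n_j$ rounds, so the final stage starts by time $T/2$.

\paragraph{Regret analysis.}
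We draw each base sample and each probe sample in advance, as a separate i.i.d.\ list. The list used in a round is determined by the past, so this does not change the law of the process. The first lemma makes no assumption on $\nu$.

\begin{lemma}\label{le:sound}
For every $\nu$ and $j$, $\E[(\varphi-V_j)_+\one_{\text{\rm audit $j$ passes}}]\le C\eta_j$.
\end{lemma}
\begin{proof}
Condition on the history before phase $j$. We may assume that $\eta_j<1$ and $M_j\ge\eta_j^{-2}$. Let $\err_{\rm base}$ and $\err_{A,k}$ be the errors, in the sense of Lemma \ref{le:conc}, of the base sample on $[0,y_2]$ and of probe sample $(A,k)$ on $I_k$. The sum of $u_k^2$ over the intervals $I_k$ that meet $[0,x]$ is at most $s(x)$. Hence, in attempt $A$, both $|\bar r(x)-r(x)|$ and $|\bar c(x)-c(x)|$ are at most
\[
\err_{\rm base}+s(x)/A+\Xi_A,\qquad\text{where }\ \Xi_A=\sum_{k=0}^K(\err_{A,k}-u_k^2/A)_+.
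\]
If the attempt passes, (b) and \eqref{eq:dual} give $\varphi-V_j\le\eta_j+(1+1/b)(\err_{\rm base}+\Xi_A)$. We have $\E[\err_{\rm base}]\le CM_j^{-1/2}\le C\eta_j$. So it is enough to show that $\E[\Xi_A\one_{\text{(a) holds}}]\le C\eta_j/A$, and then to sum over $A$.

Let $p_k=\P[m\in I_k]$. If $p_k\le2Au_k$, Lemma \ref{le:conc} gives, for $z\ge1$,
\[
\P[\err_{A,k}\ge zu_k^2/A]\le12\exp\Big(-\frac{N_{A,k}\,z\,u_k^3}{48A^3}\Big)=12e^{-2z(K-k+1)}.
\]
Since $u_k^2\le4^{K-k}\eta_j$, term $k$ of $\Xi_A$ has mean at most $C(\eta_j/A)(4/e^2)^{K-k}$. These bounds sum to $C\eta_j/A$.

If $p_k>2Au_k$, then (a) forces $\err_{A,k}\ge p_k/2$. This has probability at most
\[
12e^{-N_{A,k}p_k/96}\le12e^{-2A^4(K-k+1)4^k}\le12e^{-2A^4(K+1)}.
\]
As $\err_{A,k}\le1$, these terms contribute at most $12(K+1)e^{-2A^4(K+1)}\le C4^{-K}/A\le C\eta_j/A$.
\end{proof}

Now let $\nu$ be $(\beta,L)$-regular.

\begin{lemma}\label{le:init}
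With probability $1-O(T^{-2})$, the initialization selects the correct mode and $|y_i-x_i|\le C\zeta^2$. In single-bid mode, $\gamma c'(x_2)=1+o(1)$. In two-bid mode, $y_1=0$ if and only if $x_1=0$; moreover $\gamma_i|\ell''(x_i)|=1+o(1)$ for nonzero $x_i$, and $\alpha=(b-c(x_1))/2+o(1)$.
\end{lemma}

Let $e_j$ be the largest error $|y_i-x_i|$ of the bids in use in phase $j$, where $j=J+1$ stands for the final stage. Let $A_j$ be the attempt at which audit $j$ passes, with $A_j=0$ if $\eta_j\ge1$. Set $\sigma=1/2$ in the single-bid case and $\sigma=\beta/(2\beta+1)$ in the two-bid case.

\begin{lemma}\label{le:run}
Switch off alarm (i). There is an event $\mathcal E\subset\G$ of probability $1-O(1/T)$ on which the conclusions of Lemma \ref{le:init} hold, no alarm rings, and, for all $j$,
\[
e_j\le C\big(n_0/n_j+\sqrt{\ln T}\,n_j^{-\sigma}\big),\qquad e_j^2=o(\eta_j),\qquad|V_j-\varphi|=o(\eta_j),\qquad A_j^3\le C\ln T.
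\]
In the two-bid case, $|Q_t|\le C\ln T$ for all $t\ge n_0$ on $\mathcal E$. Furthermore,
\[
\E[e_j^2\one_{\mathcal E}]\le C\big((n_0/n_j)^2+n_j^{-2\sigma}\big),\qquad\E[A_j^3\one_{\mathcal E}]\le C.
\]
\end{lemma}
\begin{proof}[Sketch of proof]
Each update halves the error and adds noise of order $n_j^{-\sigma}$. In the audit, the quadratic growth of $\Delta$ absorbs both $s(x)/A$ and the noise of the probes, except with probability $Ce^{-\kappa A^3}$. Lemmas \ref{le:init} and \ref{le:run} are proved in Appendix \ref{ap:upper}.
\end{proof}

\begin{theorem}\label{th:main}
Let $\sqrt T\ln T\le W\le T/\ln^4T$. Bid-and-Audit satisfies $\bar R_T\le CW$. On every $(\beta,L)$-regular distribution, it satisfies
\[
R_T(\nu)\le\begin{cases}C\sqrt{T/W}&\text{in the single-bid case},\\[2pt] C\big(\sqrt{T/W}+T^{1/(2\beta+1)}\big)&\text{in the two-bid case}.\end{cases}
\]
\end{theorem}
\begin{proof}
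\emph{Arbitrary distributions.}
The quantity $D$ is at most the sum of its values over the rounds before and after the alarm. The second part has mean $O(\sqrt T)$, by Theorem \ref{th:free}. Because of alarm (i), the first part is at most $(1+1/b)(W+1)+\sum_t(\varphi-\bar V_t)_+$, where the sum runs up to the alarm. At most $5n_0$ rounds precede the end of phase $1$, and each $V_j$ is used for at most $16n_j$ rounds. By Lemma \ref{le:sound} and \eqref{eq:par}, the sum has mean at most $5n_0+C\sum_jn_j\eta_j\le CW$. Lemma \ref{le:basic}(a) gives $\bar R_T\le CW$.

\emph{Regular distributions, with alarm (i) switched off.}
Work on $\mathcal E$. Since $e_j^2\le\eta_j\le4u_K^2$, a probe at scale $k$ lies within $3u_k$ of $x_2$. For $i=1,2$,
\begin{equation}\label{eq:probe}
\sum_{A\le A_j}\sum_{k=0}^KN_{A,k}u_k^i\le CA_j^3\eta_j^{-(3-i)/2}.
\end{equation}
By \eqref{eq:quad}, the sum of $\Delta(a_t)$ over all rounds, apart from the final stage of single-bid mode, is at most
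\begin{equation}\label{eq:cost}
C\Big(n_0+\sum_{j\le J+1}n_je_j^2+\sum_{j\le J}A_j^3\eta_j^{-1/2}\Big).
\end{equation}
By Lemma \ref{le:run} and \eqref{eq:par}, this is $o(W)$ on $\mathcal E$. Its expectation over $\mathcal E$ is at most $C\sqrt{T/W}+C\sum_jn_j^{1-2\sigma}$. The last sum is $O(\ln T)$ in the single-bid case and $O(T^{1/(2\beta+1)})$ in the two-bid case.

In the two-bid case,
\[
Y_t=Y_{n_0}\frac{T-t}{T-n_0}-Q_t,\qquad B-S_t=b'(T-t)-Q_t.
\]
So $|Y_t|\le n_0+C\ln T$ throughout. For $\theta=T-\lceil C\ln T\rceil$, we get $S_\theta\le B$ and $|Y_\theta|=O(\ln T)$.

In the single-bid case, $|c(x)-b|\le C|x-x_2|$ for all $x$. Using $\G$ and \eqref{eq:probe} with $i=1$, up to the start $t_0$ of the final stage,
\[
|Y_t|\le C\Big(n_0+\sum_jn_je_j+\ln T\sum_j\eta_j^{-1}+\sqrt{T\ln T}\Big)\le C\sqrt{T\ln T},
\]
because $\ln T\cdot T/W\le\sqrt T$. In particular, $S_{t_0}\le B$. Also $e_{J+1}\le C\sqrt{\ln T/T}$. Whenever the history up to $t_0$ satisfies these bounds and the hypotheses of Lemma \ref{le:one}, take $\theta$ from that lemma; otherwise take $\theta=T$. The final stage then contributes $O(\ln T)$ in expectation. On $\mathcal E$, both $|Y_t|$ and the sum of $\Delta(a_t)$ over this stage remain $O(\sqrt{T\ln T})$ up to $\theta$.

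The complement of $\mathcal E$ contributes $O(1)$. In both cases, the proof of Lemma \ref{le:basic}(b) shows that the rewards collected up to $\theta$ already give the claimed bound.

\emph{Alarm (i) does not ring.}
On $\mathcal E$ and for $t\le\theta$, we have shown that $|Y_t|=o(W)$. By \eqref{eq:id} and $\G$,
\[
\sum_{s\le t}(\bar V_s-r_s)\le16\sum_jn_j|V_j-\varphi|+\sum_{s\le t}\Delta(a_s)+\lambda^*Y_t+C\sqrt{T\ln T}=o(W).
\]
So restoring alarm (i) changes nothing up to $\theta$ on $\mathcal E$, and it costs $O(1)$.
\end{proof}

\section{A known smoothness bound.}\label{sec:known}
For $\beta\ge1$, let $\mathcal H(\beta,L)$ be the set of distributions such that the price has a density on $[0,1]$ with values in $[1/L,L]$, $c(1)\ge b+1/L$, and $r',c'$ have $\beta$-H\"older norm at most $L$ on $[0,1]$. No regularity of the optimum is assumed. Each member has a unique \emph{clearing bid}, which solves $c(x)=b$. Call a member \emph{paced} if this bid maximizes $\ell_\lambda$ for some $\lambda\ge0$.

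\paragraph{Specification of the algorithm.}
Let $\beta>1$ and $L$ be known, and let $C_0$ be a large constant. Bid $1$ for up to $\sqrt T$ rounds. After each round $n\ge C_0\ln T$, form the set of members of $\mathcal H(\beta,L)$ whose functions $r,c$ are uniformly within $10\sqrt{\ln T/n}$ of the empirical ones. If this set is nonempty and all its members are paced, stop and pick one of them. Let $y_2$ be its clearing bid, and let $\gamma$ be the value of $1/c'(y_2)$ for that member. Then run single-bid mode with $n_0=n$, without audits or alarms. If the test never succeeds, run Eliminate.

\paragraph{Regret analysis.}
\begin{theorem}\label{th:known}
For $\beta>1$, this algorithm has regret $O(\sqrt T)$ uniformly over $\mathcal H(\beta,L)$. On every regular single-bid $\nu\in\mathcal H(\beta,L)$, its regret is at most $C(\nu)\ln T$.

In contrast, let such a $\nu$ satisfy Assumption \ref{as:noise}. For $L'$ large enough, every algorithm with regret $O(\sqrt T)$ uniformly over $\mathcal H(1,L')$ has $R_T(\nu)=\Omega(T^{1/4})$.
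\end{theorem}
\begin{proof}[Sketch of proof]
When $\beta>1$, an estimate of constant accuracy certifies that $\ell$ is concave near the clearing bid. This replaces all the fine scales of the audit. The second claim is the last sentence of Theorem \ref{th:trade}. See Appendix \ref{ap:known}.
\end{proof}

\section{Concluding remark.}
With real-valued bids, the distribution-free and distribution-dependent guarantees of a budgeted bidder are tied by the relation $R^2W\asymp T$. Our upper bound requires $W\ge\sqrt T\ln T$, so we have not shown that regret $O(T^{1/4})$ is compatible with a guarantee of exactly $O(\sqrt T)$. We have also made no attempt to optimize constants. The audit works on one price distribution at a time, which suggests that the same relation governs campaigns with several keywords and budgets. Proving this would require load balancing rules for those settings.

\appendix

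\section{Proofs for Section \ref{sec:ideas}.}\label{ap:ideas}

\subsection{Proof of Lemma \ref{le:conc}.}
Fix one choice of $Z$, let $U$ be $n$ times the corresponding supremum, and let $0<z\le1/8$. By symmetrization with independent signs $\varepsilon_i$,
\[
\E e^{zU}\le\E\exp\Big(2z\sup_x\Big|\sum_i\varepsilon_iZ_i\one_{m_i\in I,\,m_i\le x}\Big|\Big).
\]
Given the data, sort the $N$ points with $m_i\in I$ by price. The supremum is at most the largest absolute partial sum in this order. L\'evy's maximal inequality and $\cosh u\le e^{u^2/2}$ bound the conditional expectation by $4e^{2z^2N}$. Since $N$ is binomial,
\[
\E e^{zU}\le4\exp\big(np(e^{2z^2}-1)\big)\le4e^{4npz^2}.
\]
Apply Markov's inequality with $z=s/(8(p+s))$, and take a union bound over the three choices of $Z$. The second claim follows because $p\le1$ and $\err\le1$. \qed

\subsection{Proof of Lemma \ref{le:one}.}
Choose $\rho\le b/2$ so small that $\gamma c'\in[3/4,5/4]$ within distance $(1+\gamma)\rho$ of $x_2$. Let $d=c(y)-b$, so that $|d|\le C|y-x_2|$. For $t_0\le t<\theta$, write $N=T-t>2$ and $z_t=Y_t/N$. The remaining budget is $bN+Y_t\ge bN/2\ge1$, so $S_\theta\le B$.

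By the mean value theorem, $c(a_{t+1})-b=d+w_tz_t$ with $w_t\in[3/4,5/4]$. Given the past,
\begin{align*}
\E\Big[\frac{Y_{t+1}^2}{N-1}\Big]-\frac{Y_t^2}N&\le\frac N{N-1}\big((1-2w_t)z_t^2-2dz_t\big)+\frac1{N-1}\\
&\le-\frac{z_t^2}4+8d^2+\frac1{N-1}.
\end{align*}
Summing up to $\theta$ gives
\[
\E\Big[\frac{Y_\theta^2}{T-\theta}+\frac14\sum_{t_0\le t<\theta}z_t^2\Big]\le\frac{2Y_{t_0}^2}T+8Td^2+1+\ln T.
\]
Smoothness at the interior maximizer $x_2$ gives $\Delta(a_{t+1})\le C(y-x_2)^2+Cz_t^2$. If $|Y_\theta|>\rho(T-\theta)$, then $T-\theta+|Y_\theta|\le CY_\theta^2/(T-\theta)$. Otherwise $T-\theta+|Y_\theta|\le C$. This proves the bound in expectation.

The term $w_tz_t$ always pushes $Y_t$ toward zero. Going back to the last change of sign of $Y$, we get on $\G$, for $t\le\theta$,
\[
|Y_t|\le H:=|Y_{t_0}|+1+T|d|+2\sqrt{T\ln T}.
\]
Hence $\sum_{t<\theta}z_t^2\le\sum_{N\ge1}\min(1,H^2/N^2)\le CH$, which proves the last claim. \qed

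\section{Proofs for Section \ref{sec:free}.}\label{ap:free}

\subsection{Proof of the upper bound in Theorem \ref{th:free}.}
Take a feasible plan with two bids and reward at least $\varphi-1/T$. Round each bid $x$ down to the nearest point $x^-$ among $0$ and the $n=\lceil\sqrt T\rceil$ observed prices. Round the weight of the higher bid down to a multiple of $1/T$. The plan remains feasible. A new price falls in $(x^-,x]$ only if it is the strict maximum of those of the $n+1$ prices that are at most $x$. By exchangeability, this has probability at most $1/(n+1)$. So the best initial active plan $q_0$ satisfies $\E[\varphi-F(q_0)]\le C/\sqrt T$.

Phase $j$ lasts at most $\sum_{k\le j/2}2^k\lceil2^{j-3k/2}\rceil\le7\cdot2^j$ rounds. Say that it succeeds if each sample $k$ has error at most $2^kz_j2^{-j/2}$ on $[0,U_k]$. By Lemma \ref{le:conc}, it fails with probability at most
\[
\sum_{k\ge0}12\exp(-2^{k/2}z_j^2/32)\le C(2^j/T)^2.
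\]
A bid estimated from sample $k$ has weight at most $2^{1-k}$, and a bid estimated by $0$ has weight at most $2\cdot2^{-j/2}$. So on success $|\hat F-F|\le\delta_j$ for all active plans.

If phases $1,\dots,j$ succeed, then $q_0$ is still active, and all plans played from then on have $F\ge F(q_0)-4\delta_j$. This also holds for $j=0$. Let $q_t$ be the plan in use in round $t$ after the initial rounds, and let $j^*=\lfloor\log_2T\rfloor$. Splitting according to the first phase that fails,
\[
\E\sum_t\big(F(q_0)-F(q_t)\big)\le C\sum_{j=1}^{j^*}\big(2^j+T(2^j/T)^2\big)\delta_{j-1}+4T\delta_{j^*}\le C\sqrt T.
\]
By \eqref{eq:dual}, $\varphi-F(q)$ is at least $(c(q)-b)_+/b$ and at least $\varphi-r(q)$. The initial rounds add $O(\sqrt T)$ to $D$. Alternating between bids adds $O(1)$ for each of $O(\ln^2T)$ stretches. The martingale parts add $O(\sqrt T)$ in expectation, by Doob's inequality. Thus $\E[D]\le C\sqrt T$. \qed

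\subsection{Proof of the lower bound in Theorem \ref{th:free}.}
Let $p=b^{1/4}$. The price equals $p$ with probability $p$, and equals $1$ otherwise, so that $c(p)=p^2>b$. Values are Bernoulli with $g(p)=p/2$. Let $g(1)=1/2-\delta$ under $\nu$ and $g(1)=1/2+\delta$ under $\tilde\nu$. For $\delta=\kappa/\sqrt T$, we have $\KL(\nu\|\tilde\nu)\le1/(2T)$.

Under $\nu$, the multiplier $1/2$ is optimal, the bids $0$ and $p$ are maximizers, and $\Delta(1)=(1-p)\delta$. Under $\tilde\nu$, the multiplier $1/2+(1-p)\delta/c(1)$ is optimal, the bids $0$ and $1$ are maximizers, and $\tilde\Delta=p^2(1-p)\delta/c(1)$ on $[p,1)$. If $N$ bids are at least $p$, then $S_T\le N$, and so
\[
X+\tilde X\ge\kappa\delta N+(B-N)_+/2\ge\kappa\delta B.
\]
Lemma \ref{le:lecam} concludes. \qed

\section{Proofs for Section \ref{sec:lower}.}\label{ap:lower}

\subsection{Proof of Theorem \ref{th:est}.}
Let $U$ be a fixed neighborhood of $x_2$ on which $\kappa\le\Delta''\le C$. Let $h=T^{-1/(2\beta+1)}$, and let $\varepsilon>0$ be a small constant. Fix a smooth $\chi$ with values in $[0,1]$, supported in $[-1,1]$ and equal to $1$ on $[-1/2,1/2]$.

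The maximum $H$ of $\varepsilon h^\beta(x-x_2)-\Delta(x)$ over $U$ is of order $\varepsilon^2h^{2\beta}$. It is attained at a point $\tilde x_2$ such that $\tilde x_2-x_2$ is of order $\varepsilon h^\beta=o(h)$. Apply Lemma \ref{le:tilt} with
\[
d(x)=\big(\varepsilon h^\beta(x-x_2)-H\big)\,\chi((x-x_2)/h).
\]
The $k$th derivative of $d$ is $O(\varepsilon h^{\beta+1-k})$. Therefore $d'$ has bounded $\beta$-H\"older norm and $d''=o(1)$. Also $\KL(\nu\|\tilde\nu)\le C\varepsilon^2h^{2\beta+1}\le1/(2T)$ for small $\varepsilon$.

The function $\tilde\Delta=\Delta-d$ is strongly convex on $U$, vanishes together with its derivative at $\tilde x_2$, and equals $\Delta$ outside $U$. So $\tilde\nu$ is a $(\beta,L')$-regular two-bid distribution, with multiplier $\lambda^*$, bids $x_1,\tilde x_2$, and gap function $\tilde\Delta$. On $U$ we have $\Delta+\tilde\Delta\ge\kappa h^{2\beta}$.

Let $N$ be the number of bids in $U$. By Assumption \ref{as:reg}(i) and (ii), a bid $x\notin U$ with $c(x)>b-1/(2L)$ has $\Delta(x)\ge\kappa$. Hence, on $\G$,
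\[
S_T\le B-\frac T{2L}+N+C\sum_t\Delta(a_t)+2\sqrt{T\ln T}.
\]
Since $\lambda^*\ge1/L$, this gives $N+CX\ge T/(3L)$. We also have $X+\tilde X\ge\kappa h^{2\beta}N$. Together, these give $X+\tilde X\ge\kappa Th^{2\beta}=\kappa T^{1/(2\beta+1)}$ on $\G$. Lemma \ref{le:lecam} concludes. \qed

\section{Proofs for Section \ref{sec:upper}.}\label{ap:upper}

\subsection{Proof of Lemma \ref{le:init}.}
We have $n_0\zeta^{16}=n_0^{3/5}\ge(\ln T)^{6/5}$. By Lemma \ref{le:conc}, with probability $1-O(T^{-2})$, both $\hat r$ and $\hat c$ have uniform error at most $\zeta^8$. Let $\Phi(\lambda)=\lambda b+\sup\ell_\lambda$. Then $\Phi(\hat\lambda)\le\varphi+C\zeta^8$. On the other hand, for every $x$,
\[
\Phi(\lambda)\ge\varphi+(\lambda-\lambda^*)(b-c(x))-\Delta(x).
\]
In the two-bid case, take $x=x_1$ or $x=x_2$ to get $|\hat\lambda-\lambda^*|\le C\zeta^8$. In the single-bid case, take $x$ with $b-c(x)=\kappa(\hat\lambda-\lambda^*)$ for a small $\kappa$. By \eqref{eq:quad}, $|\hat\lambda-\lambda^*|\le C\zeta^4$. So $\sup|\hat\ell-\ell|$ is $O(\zeta^8)$ in the first case and $O(\zeta^4)$ in the second.

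Every $x$ in the set that defines $y_1$ and $y_2$ therefore has $\Delta(x)\le C\zeta^4$. By Assumption \ref{as:reg}(ii), $|c(x)-c(x_i)|\le C\zeta^2$ for some $i$. If $x_i\ne0$, this implies $|x-x_i|\le C\zeta^2$, and if $x_i=0$ it implies $x<x_2$. In the two-bid case the set also contains $x_1$ and $x_2$, which are a constant distance apart. The claims about the mode, the bids and $\alpha$ follow.

The difference quotients that define $1/\gamma$ and $1/\gamma_i$ have estimation errors $O(\zeta^7)$ and $O(\zeta^6)$. Their exact versions tend to $c'(x_2)$ and $|\ell''(x_i)|$, which are at least $\kappa$. \qed

\subsection{Proof of Lemma \ref{le:run}.}
The event $\mathcal E$ is the intersection of $\G$, the event of Lemma \ref{le:init}, and $O(\ln T)$ events introduced below. Each of the latter fails with conditional probability $O(T^{-2})$, given a history in which the claims hold so far. We argue by induction on the phases.

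\paragraph{The updates.}
Let $\xi_j$ be the error $\err_{\rm base}$ of phase $j$. In two-bid mode, let $\xi_j$ be the maximum of this error and of the errors of the kernel averages
\[
\frac1{M_jh_j}\sum_tv_t\psi\Big(\frac{y_i-m_t}{h_j}\Big),\qquad\frac1{M_jh_j}\sum_tm_t\psi\Big(\frac{y_i-m_t}{h_j}\Big)
\]
as estimates of $r'(y_i)$ and $c'(y_i)$, for nonzero $y_i$. We have $M_j\ge\kappa n_j$. If $e_j$ is small, the kernel averages have bias $O(h_j^\beta)$ by Taylor's formula, and variance $O(1/(n_jh_j))$. Moreover $n_jh_j\ge(\ln T)^{4/3}$. By Lemma \ref{le:conc} and Bernstein's inequality, $\xi_j$ has conditional second moment at most $Cn_j^{-2\sigma}$, and we can include in $\mathcal E$ the event
\[
\xi_j\le C\sqrt{\ln T}\,n_j^{-\sigma}=o(1),\qquad\err_{\rm base}\le C\sqrt{\ln T/n_j}=o(\eta_j).
\]
Near the optimal bids, $\gamma c'$ and $\gamma_i|\ell''|$ lie in $[3/4,5/4]$. In single-bid mode, this gives $e_{j+1}\le e_j/4+C\xi_j$. In two-bid mode,
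\[
\frac{r(y_2)-r(y_1)}{c(y_2)-c(y_1)}=\lambda^*+\frac{\Delta(y_1)-\Delta(y_2)}{c(y_2)-c(y_1)},
\]
so $|\hat\lambda_j-\lambda^*|\le C(e_j^2+\xi_j)$. The update therefore adds $\gamma_i\ell'(y_i)+O(e_j^2+\xi_j)$ to $y_i$. In both modes, $e_{j+1}\le e_j/2+C\xi_j$. Thus all the $e_j$ are $o(1)$, alarm (iii) does not ring, and
\begin{equation}\label{eq:rec}
e_j\le C\Big(2^{-j}+\sum_{i<j}2^{i-j}\xi_i\Big).
\end{equation}
Since $\sigma<1$, summing the geometric series gives the bound on $e_j$. Minkowski's inequality gives the bound on $\E[e_j^2\one_{\mathcal E}]$. Since $2\sigma>2/3$, \eqref{eq:par} gives $e_j^2=o(\eta_j)$. In single-bid mode it even gives $e_j=o(\eta_j)$.

\paragraph{Step-Play.}
In single-bid mode, $|V_j-\varphi|\le Ce_j+2\sqrt{\ln T/n_j}=o(\eta_j)$.

In two-bid mode, $|b'-b|\le Cn_0/T$. All high bids, probes included, are at least $y_2$. So Lemma \ref{le:two} applies with $\mu=1/(2L)$, and $|Q_t|\le C\ln T$. Over any $n_j$ consecutive rounds of phase $j$, the average of $c(a_t)$ is therefore $b+O(\sqrt{\ln T/n_j})$. By \eqref{eq:id} and $\G$,
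\[
|V_j-\varphi|\le Ce_j^2+C\sqrt{\ln T/n_j}=o(\eta_j).
\]
It also follows that any such stretch contains at least $(b-c(x_1)-o(1))n_j\ge M_j$ high rounds. In both modes, $M_j\ge\kappa n_j\ge\eta_j^{-2}$ by \eqref{eq:par}.

\paragraph{Step-Audit.}
Suppose that $\eta_j<1$. Since $y_2$ is close to $x_2$, we have $p_k=\P[m\in I_k]\le2Lu_k$ for all $k$. Let $\varepsilon>0$ be a small constant, and let $\mathcal E_A$ be the event that $\err_{A,k}\le\varepsilon u_k^2$ for all $k$. By Lemma \ref{le:conc}, its complement has conditional probability at most
\[
\sum_{k=0}^K12e^{-\kappa A^3(K-k+1)}\le Ce^{-\kappa A^3}.
\]
On $\mathcal E_A$, condition (a) holds if $A\ge2L+1$. With $\lambda=\lambda^*$, the left-hand side of (b) is at most
\[
\varphi-\Delta(x)+(1+1/b)\big(\err_{\rm base}+(\varepsilon+1/A)s(x)\big).
\]
By \eqref{eq:quad} and $e_j^2\le\eta_j$, we have $s(x)\le C(\eta_j+\Delta(x))$. For $\varepsilon$ small and $A$ at least a constant $A_0$, the last display is thus at most $\varphi+\eta_j/2\le V_j+\eta_j$. So every attempt $A\ge A_0$ passes on $\mathcal E_A$.

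Include in $\mathcal E$ the event $\mathcal E_A$ for one $A$ such that $A^3$ is a large constant multiple of $\ln T$, up to rounding $A$ to a power of two. Then $A_j^3\le C\ln T$. The audit needs at most $C\ln T\cdot\eta_j^{-3/2}\le Cn_j/\ln T\le M_j$ high rounds. So it ends within $n_j$ rounds, and alarm (ii) does not ring. Finally,
\[
\E[A_j^3\one_{\mathcal E}]\le(2A_0)^3+\sum_{A\ge A_0}(2A)^3Ce^{-\kappa A^3}\le C.\qquad\qed
\]

\section{Proofs for Section \ref{sec:known}.}\label{ap:known}

\subsection{Proof of Theorem \ref{th:known}.}
By Lemma \ref{le:conc}, with probability $1-O(T^{-2})$, $\nu$ belongs to all the confidence sets. Condition on initial rounds for which this holds. If the test never succeeds, Theorem \ref{th:free} bounds the loss against $T\varphi$ by $C\sqrt T$.

Suppose that the test succeeds at round $n$. Then $\nu$ is paced. Its clearing bid $x_2$ lies in $[b/L,1-1/L^2]$, so the hypotheses on $\nu$ in Lemma \ref{le:one} hold, with constants that depend only on $(b,\beta,L)$. In $\mathcal H(\beta,L)$ the function $c''$ is bounded, so uniform closeness of $c$ implies uniform closeness of $c'$. By taking $C_0$ large, we can therefore make $|y_2-x_2|$, $|\gamma c'(x_2)-1|$ and $\sqrt{\ln T/n}$ as small as needed.

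The single-bid recursion \eqref{eq:rec} does not use Assumption \ref{as:reg}(ii). It shows that, outside an event of probability $O(1/T)$, the initial rounds and the phases contribute at most $C(n+\ln T)$ to $\E\sum_t\Delta(a_t)$. It also shows that the final stage starts with
\[
e_{J+1}\le C\big(n/T+\sqrt{\ln T/T}\big),\qquad|Y_{t_0}|\le C\big(n\ln T+\sqrt{T\ln T}\big).
\]
Since $n\le\sqrt T$, Lemmas \ref{le:one} and \ref{le:basic}(b) bound the loss by $C(n+\ln T)$. This proves the uniform bound.

Now let $\nu$ be a regular single-bid distribution. It remains to show that all members of $\mathcal H(\beta,L)$ close enough to $\nu$ are paced, for then the test succeeds by round $C(\nu)\ln T$ once $T$ is large. Suppose that members $(r_k,c_k)$ converge uniformly to $(r,c)$. Since $\beta>1$, the Arzel\`a--Ascoli theorem gives convergence in $C^2[0,1]$. Their clearing bids $x^{(k)}$ converge to $x_2$, and $\lambda_k=r_k'(x^{(k)})/c_k'(x^{(k)})$ converges to $\lambda^*$. So $r_k-\lambda_kc_k$ has a critical point at $x^{(k)}$ and converges in $C^2$ to $\ell$. The function $\ell$ has a unique maximizer $x_2$, with $\ell''(x_2)<0$. Hence $x^{(k)}$ maximizes $r_k-\lambda_kc_k$ for large $k$, as required.

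For the second claim, the alternatives in the last sentence of Theorem \ref{th:trade} belong to $\mathcal H(1,L')$ when $L'$ is large enough. \qed

\end{document}
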